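# A Square-Root Law for Fixed Route Sets in Wireless Video Sensor Networks with General Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quality-lifetime control in Wireless Video Sensor Networks (WVSN) optimizes rates over routes that are fixed before it is known which cameras will be active. We determine the worst-case cost of this restriction for every size of the route set. Suppose that each of $N$ cameras stores $K$ routes, or fixed mixtures of routes, and that links are scheduled on an arbitrary conflict graph. Then the worst-case factor lost in delivered rate, at a given lifetime, is $1+\sqrt{N/\log(NK)}$ up to factors polylogarithmic in $N$. Networks of polynomial size approach the exponent $1/2$, and can require $2^{\Omega(N)}$ routes for a constant loss. Under the weaker clique constraints, with only $O(n)$ maximal cliques on $n$ nodes, a polylogarithmic loss can still require $\exp(n^{\Omega(1)})$ routes. The same holds for semi-oblivious multicommodity routing in directed acyclic graphs. In contrast, $\exp(2^{O(\sqrt{\log n})})$ routes give a polylogarithmic loss if links are reciprocal, have polynomially bounded parameter ratios and conflict only at shared nodes. The hard networks are not geometric.**

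## I. Introduction

A video sensor network must divide limited battery energy and channel time among its cameras. Gürses, Lin and Boutaba [1] pose this as a utility maximization problem and solve it by a distributed price algorithm. As in much of cross-layer design, the routes available to each camera are an input to the problem. The optimum is therefore an optimum over those routes, whereas the operator wants the best quality that the network can deliver. Since activity moves from camera to camera, one route set must serve many traffic patterns. How large must it be?

For wired networks this is the question of semi-oblivious routing [2]. In undirected graphs with edge capacities, one fixed mixture of routes per commodity loses only a logarithmic factor [3], and logarithmically many single routes lose a polylogarithmic factor on unit demands [4]. With node capacities or directed edges, one mixture can lose about $\sqrt n$, even with a single sink [5]. Less is known about larger route sets. In [2] it is shown that polynomially many routes can lose $\Omega(\log n/\log\log n)$, and that $O(n^{1/5})$ routes per pair can lose a polynomial factor in directed graphs. Related barriers appear in [6]. In [7], two-hop networks with $N$ sources and polylogarithmically many routes per source are shown to lose $N^{1/4-o(1)}$. On the positive side, the flow shortcuts of [8], [9] yield $\exp(n^{o(1)})$ routes with loss $n^{o(1)}$ in undirected graphs with node capacities.

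In this work we find the whole trade-off, up to logarithmic factors, for wireless networks with arbitrary conflict graphs. One mixture per camera always loses at most $2\sqrt N$. In the worst case, even on networks of polynomial size, no significant improvement is possible until the *logarithm* of the number of routes is polynomial in $N$. For the clique constraints of [1], and for directed multicommodity routing, we show that a polylogarithmic loss needs $\exp(n^{\Omega(1)})$ routes. Finally we show that batteries alone do not force such sizes when links are reciprocal.

Sec. II defines the model. Sec. III proves the square-root law, Sec. IV treats clique-constrained and reciprocal networks, and Sec. V concludes.

## II. System Architecture

The network has $L$ links and $n$ nodes, which include $N\ge2$ cameras and one sink. A *route* is a simple path from a camera to the sink. A *flow* $\mathbf x$ gives every route a nonnegative rate. We write $y_s$ for the total rate of camera $s$ and $f_l$ for the load on link $l$. Every camera is assumed able to deliver some positive rate.

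### A. Quality Model

In the power-rate-distortion model of [1], once the encoder powers are fixed, the PSNR of camera $s$ is affine in $y_s$ with a slope common to all cameras. We fix the encoder powers and deduct them from the batteries. The quality gained from the network is then proportional to $\sum_s y_s$.

A *scene* is a vector $\mathbf d\ge0$, where $d_s$ is the rate that camera $s$ can usefully produce. A camera with nothing to report has $d_s=0$.

### B. Lifetime and Medium Access Constraints

Fix a target lifetime $T$. A node $v$ other than the sink has energy $j_v$ and spends $\xi_{v,l}$ per bit on link $l$, so that

$$\sum_l \xi_{v,l}f_l\le j_v/T. \tag{1}$$

Link $l$ has capacity $c_l$. A conflict graph on the links [10] specifies which pairs cannot be active together. Links that share a node always conflict. The loads can be scheduled exactly when

$$(f_l/c_l)_l\in\operatorname{conv}\{\mathbf 1_J: J\text{ is a conflict-free set of links}\}. \tag{2}$$

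In [1], (2) is replaced by clique constraints. With ideal MAC efficiency these are the weaker conditions

$$\sum_{l\in Q} f_l/c_l\le1\quad\text{for every maximal clique }Q. \tag{3}$$

Unless stated otherwise, a flow is *feasible* if it satisfies (1) and (2). A scene is *servable* if some feasible flow has $\mathbf y=\mathbf d$. The *congestion* of a flow $\mathbf x$ is the least $\lambda$ for which $\mathbf x/\lambda$ is feasible. Under either (2) or (3), congestion is monotone and subadditive.

### C. Route Tables

A *table of size $K$* gives each camera at most $K$ *entries*. An entry is a probability distribution on the routes of that camera. A *table flow* assigns a nonnegative rate to each entry. The table is chosen with full knowledge of the network but before the scene. The rates and the schedule are chosen after the scene.

The route sets of [1] are tables whose entries are single routes. More generally, if relays forward packets by static, possibly randomized, rules that read a $B$-bit header, the scheme is a table of size $2^B$. Conversely, flow decomposition replaces any entry by at most $L$ single routes.

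The *loss* of a table is the least $\alpha$ such that every servable scene is carried by a table flow of congestion at most $\alpha$. Equivalently, $\mathbf d/\alpha$ can always be delivered for the lifetime $T$.

Our lower bounds take a stronger form. A table has *quality gap at least $\alpha$* if, in some nonzero servable scene, every feasible table flow with $\mathbf y\le\mathbf d$ has $\sum_s y_s\le\sum_s d_s/\alpha$. The loss is then at least $\alpha$ as well.

## III. The Square-Root Law

We first construct good tables in Lemma 1, then hard networks in Lemmas 2–4, and combine the two in Prop. 5.

### A. Construction of Tables

Let $m_s$ be the largest rate that camera $s$ can deliver alone. Let $\mathbf d^*$ be the proportionally fair scene [11], which maximizes $\sum_s\ln d_s$ over the convex set of servable scenes. Its optimality condition is

$$\sum_s d_s/d^*_s\le N\quad\text{for every servable }\mathbf d. \tag{4}$$

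Fix an integer $g\ge1$ and put $\gamma=\sqrt{N/g}$. A *pattern* is a servable scene with between $1$ and $g$ nonzero rates, in which each $d_s$ is a multiple of $m_s/N$. The scene in which only $s$ sends, at rate $m_s$, is a pattern. We call its stored flow the *solo flow* of $s$.

**TABLE I. Route Table and Rate Assignment**

| Step | Action |
|---|---|
| Store | Fix one feasible flow for $\mathbf d^*$ and one for every pattern. The entries of a camera are its nonzero parts of these flows, normalized to rate 1. |
| A.1 | Given $\mathbf d$, the cameras with $d_s\le\gamma d_s^*$ use the flow of $\mathbf d^*$. |
| A.2 | Every other camera rounds $d_s$ down to a multiple of $m_s/N$ and sends the remainder on its solo flow. |
| A.3 | The cameras of A.2 are split into as few groups of size at most $g$ as possible. Each group sends its rounded rates on the flow stored for that pattern. |

**Lemma 1** *Under (1) and either (2) or (3):*

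1) *some table of size 1 has loss at most $2\sqrt N$;*
2) *Table I gives a table of size at most $N^{3g}$ and loss at most $2+2\sqrt{N/g}$.*

*Proof:* For part 1, give camera $s$ its part of the flow of $\mathbf d^*$ if $d^*_s\ge m_s/\sqrt N$, and its solo flow otherwise. Cameras of the first kind have $d_s\le m_s\le\sqrt N d_s^*$, so together they cause congestion at most $\sqrt N$. By (4), the others cause at most $\sum d_s/m_s\le\sum d_s/(\sqrt N d_s^*)\le\sqrt N$.

For part 2, there are at most $N^{2g}$ patterns, which gives the size. Step A.1 causes congestion at most $\gamma$, and A.2 at most $N\cdot(1/N)=1$. By (4), at most $N/\gamma$ cameras reach A.2. They form at most $N/(\gamma g)+1=\gamma+1$ groups, and each group causes congestion at most 1. ■

### B. Chain Networks

In a *chain network* each camera is joined to the sink by a private sequence of *stages*. A stage consists of parallel three-hop *branches* between two junction nodes. The first junction is the camera and the last is the sink. A route thus selects one branch in every stage.

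The middle link of a branch is *slow* and has capacity 2. All other links have capacity $2L$. Batteries are large enough that (1) never binds. Apart from conflicts at shared nodes, only slow links conflict with one another.

We use scenes in which *active* cameras have $d_s=1$ and the others have $d_s=0$. Such a scene is servable if the active cameras have routes whose slow links are jointly conflict-free. Indeed, these slow links can all run during half of the time, and the other links can run one at a time during the other half.

**Lemma 2** *In a chain network, draw at random a set of exactly $A$ active cameras together with a set of marked links. Suppose that:*

1) *in every outcome, every feasible flow puts total load at most $W$ on the marked links;*
2) *every fixed route, conditional on its camera being active, has fewer than $\tau$ marked links with probability at most $q$.*

*Then for every table of size $K$ there is an outcome in which every feasible table flow with $\mathbf y\le\mathbf d$ satisfies*

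$$\sum_s y_s\le W/\tau+KqA. \tag{5}$$

*Proof:* Call a route *light* if it has fewer than $\tau$ marked links. The other routes carry at most $W/\tau$ in total. Every entry has rate at most 1, so the light routes carry at most

$$\sum_{s\text{ active}}\ \sum_{\text{entries }\mu\text{ of }s}\mu(\text{light routes}).$$

This sum does not depend on the flow. Its expectation is at most $\sum_s\Pr(s\text{ active})Kq=KqA$, so in some outcome it is no larger than that. ■

We use Hoeffding's inequality [12] in the following form. In $k$ independent Bernoulli trials, or $k$ draws without replacement, the fraction of successes exceeds its mean by $\varepsilon$ or more with probability at most $e^{-2\varepsilon^2k}$. The same bound holds for the lower tail.

### C. A Hard Network of Polynomial Size

A hidden string will decide which cameras are active. The identity of an active camera reveals a few bits of the string, and its route must guess all the others. Links that make contradictory assertions conflict. This is the consistency graph used for the hardness of clique [13], thinned by random sampling as in [14]. Wrong guesses can avoid conflicts among themselves by agreeing on a false string, but then they contradict the identities of most active cameras.

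Fix $0<\varepsilon\le1/8$ and integers $r\ge3$, $t\ge4$. Put

$$k=\lceil r/\varepsilon^2\rceil,\qquad M=r+tk,\qquad A=2^rM,\qquad \Gamma=4Me^{4\varepsilon r}.$$

We write $[M]=\{1,\dots,M\}$.

**Lemma 3** *For each $a\in[A]$ one can partition $[M]$ into a set $U_a$ of size $r$ and sets $I_{a,1},\dots,I_{a,t}$ of size $k$ so that, for all $C\subseteq[M]$ and $j\in[t]$,*

$$\#\{a:\ U_a\subseteq C,\ |I_{a,j}\cap C|\le(\tfrac12+\varepsilon)k\}\le\Gamma. \tag{6}$$

*Proof:* Choose the partitions independently and uniformly. Fix $C$ and $j$, and put $p=2^{-r}e^{4\varepsilon r}$.

If $|C|\le(\frac12+2\varepsilon)M$, then $U_a\subseteq C$ has probability at most $(\frac12+2\varepsilon)^r\le p$. Otherwise the condition on $I_{a,j}$ has probability at most $e^{-2\varepsilon^2k}\le e^{-2r}\le p$.

The count $\Xi$ in (6) is therefore a sum of $A$ independent indicators, each of mean at most $p$. Hence $\mathbb E e^{\Xi}\le e^{(e-1)pA}$. Since $\Gamma=4pA$ and $pA\ge M$, Markov's inequality gives $\Pr(\Xi>\Gamma)\le e^{-2M}$. There are at most $M2^M$ pairs $(C,j)$, and $M2^Me^{-2M}<1$. ■

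Fix such partitions. The cameras of the network are the $4^rM$ pairs $(a,u)$ with $a\in[A]$ and $u\in\{0,1\}^{U_a}$. Each chain has $t$ stages. Stage $j$ of camera $(a,u)$ has one branch for every *guess* $g\in\{0,1\}^{I_{a,j}}$.

The slow link of this branch *asserts* the values $u$ on $U_a$ and $g$ on $I_{a,j}$. Two slow links conflict when they have the same stage number and assert different values at some index.

**Lemma 4** *In this network every table of size $K\le e^{rt/2}$ has quality gap at least $2^re^{-4\varepsilon r}/17$.*

*Proof:* Draw $z\in\{0,1\}^M$ uniformly, and let $(a,u)$ be active when $u=z|_{U_a}$. Exactly $A$ cameras are active. If each of them takes the guesses that agree with $z$, no two of their slow links conflict. So every such scene is servable.

Mark a slow link of an active camera if its guess agrees with $z$ in at most $(\frac12+\varepsilon)k$ positions. We verify the two conditions of Lemma 2.

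Let $J$ be a conflict-free set of marked links in stage $j$. Their assertions are pairwise consistent, so they extend to one string $w\in\{0,1\}^M$. Put $C=\{i:w_i=z_i\}$. Consider a link of $J$ that belongs to camera $(a,u)$. Since the camera is active, $U_a\subseteq C$. Since the link is marked, $|I_{a,j}\cap C|\le(\frac12+\varepsilon)k$. Moreover $a$ and $w$ determine the link, so (6) gives $|J|\le\Gamma$.

By (2), the marked links of one stage therefore carry at most $2\Gamma$. Condition 1 holds with $W=2\Gamma t$.

Next fix a route of $(a,u)$ and condition on this camera being active. The bits of $z$ on the disjoint sets $I_{a,1},\dots,I_{a,t}$ remain independent and uniform. The $t$ slow links of the route are thus unmarked independently, each with probability at most $e^{-2\varepsilon^2k}\le e^{-2r}$. Condition 2 holds with $\tau=t/2$ and $q=2^te^{-rt}$.

Since $\ln2\le r/4$ and $t\ge4$, we have $Kq\le e^{-rt/4}\le2^{-r}$. Now (5) bounds the total rate by

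$$4\Gamma+2^{-r}A\le17\cdot2^{-r}e^{4\varepsilon r}A.\qquad ■$$

**Proposition 5** *Let $N\ge2$ and $K\ge1$.*

1) *Every network with $N$ cameras has a table of size $K$ with loss at most*

$$2+6\sqrt{\frac{N\ln N}{\ln(NK)}}. \tag{7}$$

2) *For every $0<\varepsilon\le1/8$ there is a network with $N$ cameras and $O(N^{2+1/\varepsilon^2})$ nodes in which, under the scheduling constraint (2), every table of size $K$ has quality gap at least*

$$\frac{\varepsilon}{102}\left(\frac{N}{\ln(NK)}\right)^{1/2-3\varepsilon}. \tag{8}$$

*Proof:* For part 1 put $g=\lfloor\ln K/(3\ln N)\rfloor$. Use part 1 of Lemma 1 if $g=0$, and part 2 otherwise. In both cases $\ln(NK)\le7\max(g,1)\ln N$, which gives (7).

For part 2 put $X=\varepsilon^2N/(9\ln(NK))$. The value (8) is at most $X^{1/2-3\varepsilon}/34$, so there is nothing to prove if $X<64$. Otherwise take

$$r=\lfloor\tfrac12\log_2X\rfloor,\qquad t=\max\{4,\lceil2\ln K/r\rceil\}.$$

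Then $3\le r\le\ln N$ and $K\le e^{rt/2}$. From $k\le2r/\varepsilon^2$ and $t\le4+2\ln K/r$ we get

$$M\le(9r+4\ln K)/\varepsilon^2\le9\ln(NK)/\varepsilon^2.$$

Hence $4^rM\le N$, and we add idle cameras to reach exactly $N$. The network has $O(Nt2^k)$ nodes, where $t\le N$ and $2^k\le N^{1/\varepsilon^2}$. By Lemma 4 the gap is at least $2^{r(1-6\varepsilon)}/17\ge X^{1/2-3\varepsilon}/34$. ■

For large $N$, the choice $\varepsilon=1/\ln N$ determines the worst-case loss within a factor $O(\log^{3/2}N)$ for all $K$, using networks of size $\exp(O(\log^3N))$. A constant $\varepsilon$ gives networks of polynomial size. In particular, guaranteeing a constant loss on such networks requires $2^{\Omega(N)}$ entries, or headers of $\Omega(N)$ bits.

The hard conflicts also arise under the two-hop rule, in which two links conflict if they share a node or a third link joins them. Join the ends of every conflicting pair of slow links by a weak link, with all weak capacities summing to at most 1. The conflicts among slow links are unchanged, and routes through weak links carry at most 1. Only the constant in (8) changes.

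## IV. Clique-Constrained and Reciprocal Networks

### A. Clique Constraints

Lemma 4 uses the full scheduling constraint (2). We now give a second chain network in which the clique constraints (3) already obstruct the table.

Fix integers $R\ge5$, $r\ge1$ and a prime $t\ge R$. A *point* is a pair $(i,x)\in[R]\times\mathbb Z_t$, and $i$ is its *index*. The *lines* of direction $j\in\mathbb Z_t$ are the sets $\{(i,a+ij):i\in[R]\}$ for $a\in\mathbb Z_t$. The lines of one direction partition the points. Lines of different directions share at most one point. Let $e_1,\dots,e_R$ be the unit vectors of $\mathbb F_2^R$.

A camera is an $r$-tuple $((P_c,v_c))_{c\in[r]}$ of points $P_c$ and vectors $v_c\in\mathbb F_2^R$. There is one stage for every pair $(j,g)$, where $j$ is a direction and $g=(g_{c,i})$ is an $r\times R$ array of vectors in $\mathbb F_2^R$. Each stage has one branch for every $o\in\{0,1\}^r$.

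Let $i_c$ be the index of $P_c$, and let $\lambda_c$ be the line of direction $j$ through $P_c$. The slow link of branch $o$ belongs to the *group* with label

$$\Big(j,\ g,\ \big(\lambda_c,\ v_c+g_{c,i_c}+o_ce_{i_c}\big)_{c\in[r]}\Big). \tag{9}$$

Two slow links conflict exactly when they are in the same group.

A link that is not slow touches only one slow link, so a clique with two slow links lies inside a group. Any other clique consists of links at one node, because the network has no triangles. There are thus at most $2n$ maximal cliques.

**Lemma 6** *For every table of size $K$ there is a scene, servable under (2), of which table flows satisfying only (3) deliver at most the fraction*

$$8(4/R)^{r/2}+Ke^{-t/8}. \tag{10}$$

*Proof:* Draw independent uniform vectors $z_c(P)\in\mathbb F_2^R$ for all $c$ and $P$. A camera is active if $v_c=z_c(P_c)$ for all $c$. Thus $A=(Rt)^r$.

*Servability.* Fix a stage $(j,g)$, a coordinate $c$ and a line of direction $j$. Its point $P$ of index $i$ defines the edge

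$$\{z_c(P)+g_{c,i},\ z_c(P)+g_{c,i}+e_i\}$$

of the $R$-dimensional cube. These $R$ edges have different directions, whereas every cycle of the cube repeats a direction. They form a forest, so we can assign a distinct endpoint to each.

Let every active camera choose $o_c$ according to the endpoint assigned to $P_c$. Two active cameras differ in some $P_c$, so their labels (9) differ in the line or in the endpoint. Their slow links do not conflict.

*Marking.* For every $c$ and every line $\lambda$, draw independently a uniform *centre* $w\in\mathbb F_2^R$ and uniform bits $\beta_1,\dots,\beta_R$. Put

$$G_{c,i}(\lambda)=w+z_c(P)+\beta_ie_i,$$

where $P$ is the point of $\lambda$ with index $i$. Mark all links of a group if its label (9) has the following two properties:

- $g_{c,i}=G_{c,i}(\lambda_c)$ for all $c$ and $i$;
- its $c$-th cube vertex is the centre of $(c,\lambda_c)$ for at least $r/2$ values of $c$, and is adjacent to that centre for the other values.

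At most $t\cdot t^r2^rR^{r/2}=tA(4/R)^{r/2}$ groups are marked. Each is a clique and carries at most 2. So condition 1 of Lemma 2 holds under (3) with $W=2tA(4/R)^{r/2}$.

*A fixed route.* Condition on its camera being active. For each direction $j$, take the lines $\lambda_c$ of that direction through the camera's points, and consider the stage $(j,g)$ with $g_{c,i}=G_{c,i}(\lambda_c)$.

Given all the bits $\beta$, these $t$ arrays are independent and uniform. The entry with $i=i_c$ is made uniform by the centre. Each other entry is made uniform by the value of $z_c$ at a point different from $P_c$, and different directions use different such points. Hence the arrays, and the branches $o$ that the route takes in these stages, are independent of the bits.

In such a stage the $c$-th cube vertex of the route is $w+(\beta_{i_c}+o_c)e_{i_c}$. This is the centre with probability $1/2$ and a neighbour of it otherwise, independently over $c$ and $j$. So each direction independently contributes a marked link with probability at least $1/2$. Condition 2 holds with $\tau=t/4$ and $q=e^{-t/8}$, and (5) gives (10). ■

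**Proposition 7** *There is a constant $c_0>0$ such that, for every integer $\kappa\ge1$, each of the following exists for arbitrarily large $n$.*

1) *An $n$-node network with at most $2n$ maximal cliques in which every table of size at most $\exp(n^{c_0/\kappa})$ has quality gap at least $(\log n)^\kappa$, under either (2) or (3).*
2) *An $n$-vertex directed acyclic graph with unit arc capacities in which every system of at most $\exp(n^{c_0/\kappa})$ paths per source-destination pair has congestion at least $(\log n)^\kappa$ on some multicommodity demand that can be routed with congestion 1.*

*Proof:* Take $r=5\kappa$, let $R\to\infty$, and choose a prime $t\in[2^{R^2},2^{R^2+1}]$. There are $N=(Rt2^R)^r$ cameras, each with $h=t2^{rR^2}$ stages of $2^r$ branches. Hence $\log_2n\le5rR^2$ and $t\ge n^{1/(25\kappa)}$.

For $K\le e^{t/16}$ the fraction (10) is $O_\kappa(R^{-5\kappa/2})$, while $(\log n)^\kappa=O_\kappa(R^{2\kappa})$. This proves part 1.

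For part 2 we merge each group into a vertex. To keep paths from changing chains there, we use vectors in convex position, as in [15]. Number the cameras $s=1,\dots,N$, and put $a_s=(s,s^2)$ and $B=hN^2+1$.

For each $x\in\mathbb Z_B^2$ create vertices $(i,s,x)$ for $0\le i\le h$ and all cameras $s$, and a vertex $(Q,x)$ for each group $Q$. Whenever stage $i$ of camera $s$ has a link in $Q$, add the arcs

$$(i-1,s,x)\to(Q,x)\to(i,s,x+a_s).$$

Give every vertex capacity 1 by splitting it into an arc. Commodity $(s,x)$ goes from $(0,s,x)$ to $(h,s,x+ha_s)$.

A path of this commodity that visits the chains $s_1,\dots,s_h$ satisfies $\sum_ia_{s_i}\equiv ha_s\pmod B$. Both sides have coordinates in $[0,B-1]$, so they are equal. The $s_i$ therefore have mean $s$ and variance zero. Thus the paths of the commodity correspond exactly to the routes of $s$.

Give unit demand to $(s,x)$ for every active $s$ and every $x$. The routes found in the servability argument become vertex-disjoint paths. Mark $(Q,x)$ whenever $Q$ is marked. The numbers of active commodities and of marked vertices are both multiplied by $B^2$, so the proof of Lemma 2 again gives (10). The graph has size polynomial in that of the chain network, which only changes $c_0$. ■

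### B. Reciprocal Networks

Call a network *reciprocal* if it satisfies the following conditions:

- Links come in opposite pairs of equal capacity.
- The energies that a node spends per bit on the two links of a pair differ by at most a constant factor.
- At each node, the capacities and per-bit energies of its links vary by at most a factor $n^{O(1)}$.
- Links conflict only when they share a node, as in the experiments of [1].

Batteries may be arbitrary.

We first consider a connected undirected graph on $n$ vertices with vertex capacities $u>0$. Congestion is here the largest ratio of the traffic at a vertex to its capacity. We use the following case of the flow-cut theorem for vertex capacities [16].

*Let $Y$ be a nonempty vertex set. Suppose that every partition $(V_1,X,V_2)$ of the vertices with no edge between $V_1$ and $V_2$ satisfies $u(X)\ge\min\{u(Y\setminus V_1),u(Y\setminus V_2)\}$. Then the demands $u(v)u(v')/u(Y)$, for $v,v'\in Y$, can be routed together with congestion $O(\log n)$.*

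The next lemma is the exchange argument behind the vertex expander hierarchy of [17].

**Lemma 8** *In a connected graph $C$, let $Y$ have least capacity among the sets whose removal leaves components of at most $|C|/2$ vertices. Then $Y$ satisfies the hypothesis above.*

*Proof:* The set $Y$ is nonempty because $C$ is connected. Given a partition, assume $|V_1|\le|V_2|$. Removing $X\cup(Y\cap V_2)$ leaves components that lie in $V_1$ or in a component of $C-Y$. All of them have at most $|C|/2$ vertices. By minimality, $u(X)+u(Y\cap V_2)\ge u(Y)$. ■

We now cut paths at their first and last visits to separators, as flow shortcuts do [8], [9]. Between large clusters we store one routing for every rounded demand matrix. This keeps the congestion polylogarithmic.

**Lemma 9** *There is a family of $\exp(2^{O(\sqrt{\log n})})$ distributions on paths, each with fixed endpoints, onto which every multicommodity flow of congestion 1 can be rerouted with congestion $O(\log^{5/2}n)$.*

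*Proof:* *Clusters.* The whole graph is a cluster. Each cluster $C$ has the separator $Y_C$ of Lemma 8, and its children are the components of $C-Y_C$. Every vertex $v$ lies in the separator of exactly one cluster $C(v)$. Let $\pi_C$ be the distribution on $Y_C$ proportional to $u$.

The flow-cut theorem gives each $v$ a distribution $\phi_v$ on paths in $C(v)$ that start at $v$ and whose endpoint has law $\pi_{C(v)}$. The hierarchy has depth $O(\log n)$, so the flow $\sum_vu(v)\phi_v$ has congestion at most some $\Lambda=O(\log^2n)$.

*Leaders.* Put $D=\lceil\sqrt{\log_2n}\,\rceil$ and $b=2^D$. The whole graph is a *leader*. For a leader $C$, call a cluster $C'\subseteq C$ *large* if $|C'|>|C|/b$. There are at most $b\log_2b\le b^2$ large clusters. Let $W_C$ be the union of their separators.

The components of $C-W_C$ are the maximal clusters in $C$ that are not large. They are the leaders of the next generation. There are at most $D+1$ generations, and the leaders of one generation are disjoint.

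*Stored transfers.* Fix a leader $C$. A *transfer* between large clusters $C'$ and $C''$ is a distribution on paths in $C$ whose start has law $\pi_{C'}$ and whose end has law $\pi_{C''}$. Call a matrix of rates between the large clusters *admissible* if transfers can carry it with congestion at most $\Lambda'=1+2\Lambda$.

Let $m_{C'C''}$ be the largest admissible rate for one pair alone. Round each entry of an admissible matrix up to a multiple of $m_{C'C''}/b^4$. Since there are at most $b^4$ pairs, the rounded matrix can be carried with congestion at most $2\Lambda'$. There are at most $P=(b^4+1)^{b^4}$ rounded matrices. Store one system of transfers for each.

*Rerouting.* Decompose the given flow into simple paths, and process each path recursively, starting at the first leader.

A path in a leader $C$ that avoids $W_C$ is passed to the next leader that contains it. Otherwise let $v$ and $v'$ be its first and last vertices in $W_C$. Call the subpath from $v$ to $v'$ a *piece at $C$*, and process the parts before and after it in the next generation. This partitions every path into fewer than $2^{D+1}$ pieces.

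Sum the rates of the pieces at $C$ according to the pair $(C(v),C(v'))$. The resulting matrix is admissible. To see this, follow $\phi_v$ backwards, then the piece, then $\phi_{v'}$. The pieces have congestion at most 1. Those that start at a vertex $v$ have total rate at most $u(v)$, and so do those that end there. The total congestion is thus at most $1+2\Lambda$.

Now replace each piece by $\phi_v$, followed by the transfer stored for the rounded matrix, followed by $\phi_{v'}$ backwards. These distributions can be concatenated because their laws agree at the junctions. Erase any loops. The resulting congestion is at most $2\Lambda+2(D+1)\Lambda'=O(\log^{5/2}n)$.

The distribution that replaces a path is determined by the endpoints and the stored matrix of each of its pieces. There are at most $(n^2P+1)^{2^{D+1}}=\exp(2^{O(D)})$ possibilities. ■

**Proposition 10** *Every reciprocal network on $n$ nodes has a table of size $\exp(2^{O(\sqrt{\log n})})$ and loss $O(\log^{7/2}n)$, under (1) and either (2) or (3).*

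*Proof:* Treat each opposite pair as one edge $l$, with combined load $f_l$. Put $w_{v,l}=1/c_l+T\xi_{v,l}/j_v$, using the larger of the two energies and omitting the second term at the sink.

Every feasible flow has $\sum_{l\ni v}w_{v,l}f_l=O(1)$ at each node. Conversely, if all these sums are at most $1/2$, then (1) holds and greedy assignment of time to links gives (2).

At each node, divide the edges into $O(\log n)$ classes within which $w_{v,l}$ varies by at most a factor 2. Replace the node by a centre joined to one port per class, and attach each edge to the port of its class. A port has capacity $1/\max w_{v,l}$ over its class. The centre has the sum of the capacities of its ports.

The new graph has $O(n\log n)$ vertices, and feasible flows have congestion $O(1)$ in it. Any flow of congestion $\lambda$ in it maps back to a flow of congestion $O(\lambda\log n)$. Apply Lemma 9 to the component of the sink. ■

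## V. Conclusion

We have quantified the cost of fixing the routes before solving the quality-lifetime problem. On arbitrary conflict graphs, tables of size $K$ lose a factor $1+\sqrt{N/\log(NK)}$ in the worst case, up to logarithmic factors, however well the rates and the schedule are optimized. For a polylogarithmic loss, clique constraints can already force $\exp(n^{\Omega(1)})$ routes, whereas reciprocal networks need only $\exp(n^{o(1)})$. The lower bounds do not apply to schemes whose relays change their forwarding rules with the scene.

Two questions remain open here. We do not know whether the square-root law holds under clique constraints on networks of polynomial size, nor whether the table size in Prop. 10 can be made quasi-polynomial.
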